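# Order versus Depth in RoPE-based Tensor Attention Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor attention of order $k$ lets a query interact with $k-1$ keys at once. Its known $\mathsf{TC}^0$ upper bound does not distinguish it from ordinary attention, and yields hardness only if $\mathsf{TC}^0\ne\mathsf{NC}^1$. We show, with no complexity assumption, what the order buys on word problems of finite groups. We consider $L$-layer Transformers with up to $n^{1-\varepsilon}$ heads of constant dimension, logits and precision $n^{o(1)}$, arbitrary feed-forward maps, and arbitrary Rotary Position Embedding (RoPE) frequencies. Under the usual masks, order $n^{o(1)}$ solves no more word problems than order 2.

If a head may require its keys to occur in increasing positions, the order needed is governed by the Fitting length $h$ of the group. For $h\le L$ it is a constant, which we determine exactly. For $L<h<\infty$ it is polylogarithmic, and it equals $\Theta((\log n)^{\lceil h/L\rceil-1})$ whenever at most two primes divide the size of the group. For non-solvable groups it is at least $n^{\Omega(1/L)}$. The last bound extends to fixed membership and $(A_{F,r})^*$ closure problems.

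## 1 Introduction

Large language models are built on the Transformer, and many of their tasks require tracking a state through a long input. The standard abstraction of this ability is the word problem of a finite group $G$: given $x_1,\dots,x_n\in G$, decide whether $x_1\cdots x_n=1$.

Circuit complexity supplies a first limit. Constant-depth Transformers lie in $\mathsf{TC}^0$ [MS23, Chi24], and the word problem of a non-solvable group is $\mathsf{NC}^1$-complete [Bar89].

Two extensions of the architecture might be expected to help. RoPE [SAL+24] gives attention access to relative positions, and tensor attention [SHT23, AS24] replaces pairs of tokens by tuples. Li, Liang, Shi, Song and Wan [LLS+24] asked whether these extensions add expressive power. They proved that the combined model is still in $\mathsf{TC}^0$, so it fails on two algebraic membership problems unless $\mathsf{TC}^0=\mathsf{NC}^1$. Since ordinary attention obeys the same bound, a question remains:

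> *Which algebraic problems does a higher order make solvable, and how much order does it take to replace a layer?*

We answer it for *tame* Transformers (Definition 3.9). Besides the full and causal masks, we allow an *ordered* mask, under which the keys of a tuple occur from left to right. The table gives the order needed in four examples. Ordinary attention has order 2.

| Group | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| $\mathrm{UT}_4(\mathbb F_2)$ | $4$ | $2$ | $2$ |
| $S_3$ | $\Theta(\log n)$ | $2$ | $2$ |
| $S_4$ | $\Theta(\log^2 n)$ | $\Theta(\log n)$ | $2$ |
| $A_5$ | $\ge n^{\Omega(1)}$ | $\ge n^{\Omega(1)}$ | $\ge n^{\Omega(1)}$ |

Our contributions are the following.

- For constant $k$, $L$ layers of order $k$ solve the word problem of $G$ exactly when $G$ has a normal series of length $L$ whose factors are nilpotent of class less than $k$ (Theorem 6.4, Part 1).
- A solvable group of Fitting length $h>L$ requires order $\Omega((\log n)^{\lceil h/L\rceil-1})$. Polylogarithmic order always suffices, even in one layer. The lower bound is tight when at most two primes divide $|G|$ (Theorem 6.4, Part 2).
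- A non-solvable group requires $L\log k=\Omega(\log n)$. So do instances of both problems studied in [LLS+24] (Theorem 6.4, Part 3, and Corollary 6.7).
- Without the ordered mask, neither RoPE nor order $n^{o(1)}$ makes any additional word problem solvable (Theorem 6.5).

The lower bounds do not cover heads of large dimension or arbitrary polynomial precision, and they do not separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$. They do allow nearly linear hidden dimension, non-uniform weights, and feed-forward maps of unlimited power.

## 2 Related Work

**Expressive Power of Transformers.** Liu et al. [LAG+23] simulate solvable automata in constant depth by stacking layers along an algebraic decomposition, as we do in Section 4.3. For diagonal state-space models, depth has been related to the derived length of the group [SKRC26, HNI+26]. Chen, Peng and Wu [CPW24] prove unconditional bounds for multi-layer decoders, using composition tasks over growing domains. The regular languages recognized with RoPE are studied in [JSLC26, Rot27].

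**Tensor Attention.** Sanford, Hsu and Telgarsky [SHT23] separate orders 2 and 3 for a single layer, and [CPA26] compares a wider family of higher-order mechanisms. Alman and Song [AS24] approximate tensor attention with bounded entries by low-rank polynomials. Lemma 5.1 starts from their idea. Sums over increasing tuples also underlie signature-based sequence models [TBO21]. We know of no earlier tight trade-off between order and depth for these word problems.

**Groups and Circuits.** Thérien [Thé83] connects nilpotency class with subword counting, and [RTT98] connects it with multiparty communication. We also borrow three techniques:

- The passage from one prime to the next in Lemma 4.2 follows the strategy of Beigel and Tarui [BT94], whose degree bounds were improved in [CP19].
- Lemma 6.1 uses the standard derivation of a spectral gap from short words (see [DS93]).
- The nested commutators in Lemma 6.3 follow [Bar89, IKKW22].

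**Roadmap.** Section 3 gives the definitions. Section 4 constructs Transformers for solvable groups. Section 5 describes RoPE-based tensor attention by permutation groups. Section 6 proves the lower bounds and the main theorem. Section 7 concludes.

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 collect facts about groups and laws. Section 3.4 defines the model.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2. The matrix $E_{a,b}$ has a single 1, in entry $(a,b)$. The group of upper unitriangular $N\times N$ matrices over a ring $R$ is $\mathrm{UT}_N(R)$. For a multi-index $\alpha$, we put $|\alpha|=\sum_b\alpha_b$, $\alpha!=\prod_b\alpha_b!$ and $z^\alpha=\prod_bz_b^{\alpha_b}$. Permutations and matrices act on the right. Implicit constants may depend on the group, and on $L$ when $L$ is fixed.

### 3.2 Finite Groups

**Definition 3.1 (Series).** Let $\gamma_1(G)=G$ and $\gamma_{m+1}(G)=[\gamma_m(G),G]$. The group $G$ is nilpotent of class at most $c$ if $\gamma_{c+1}(G)=1$. Let $\mathcal N_c^L$ be the class of finite groups with a normal series $G=G_0\ge\dots\ge G_L=1$ whose factors have class at most $c$.

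The *derived length* of $G$ is the least $L$ with $G\in\mathcal N_1^L$. The *Fitting length* is the least $L$ with $G\in\mathcal N_c^L$ for some $c$. Both are finite exactly when $G$ is solvable.

**Fact 3.2 (Standard facts, see [Rob96, Pas77]).**

1. We have $[\gamma_a(G),\gamma_b(G)]\le\gamma_{a+b}(G)$, and hence $\gamma_a(\gamma_b(G))\le\gamma_{ab}(G)$. A finite group is in $\mathcal N_c^L$ exactly when $L$ applications of $\gamma_{c+1}$ reduce it to 1.
2. The group $\mathrm{UT}_{r+1}(R)$ has class at most $r$.
3. The Fitting subgroup of a finite group is the product, over primes $q$, of its largest normal $q$-subgroups. Repeatedly factoring it out reduces a group of Fitting length $h$ to 1 in $h$ steps.
4. Let $P$ be a finite $q$-group, and let $J\subset\mathbb Z[P]$ be the ideal generated by the elements $a-1$ with $a\in P$. Then $J^{|P|}\subseteq q\,\mathbb Z[P]$.

**Definition 3.3 (Triangular permutations).** For finite groups $U_1,\dots,U_L$, let $\mathcal T(U_1,\dots,U_L)$ be the group of permutations of $U_1\times\dots\times U_L$ of the form
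$$(y_1,\dots,y_L)\mapsto\big(y_1a_1,\ y_2a_2(y_1),\ \dots,\ y_La_L(y_1,\dots,y_{L-1})\big),$$
where each $a_l$ is an arbitrary function with values in $U_l$.

This is the iterated wreath product. The maps that fix the first $l$ coordinates form a normal subgroup, and the successive factors are direct powers of the $U_l$. So it lies in $\mathcal N_c^L$ if every $U_l$ has class at most $c$.

**Lemma 3.4 (Embedding theorem, from [KK51]).** A finite group with a normal series whose factors, from the top, are $U_1,\dots,U_L$ embeds in $\mathcal T(U_1,\dots,U_L)$.

**Lemma 3.5 (Subword counting, from [Thé83]).** Let $\Gamma$ be a finite nilpotent group of class at most $c$. The product of a string over $\Gamma$ is determined by the numbers of occurrences of all strings of length at most $c$ as subsequences, taken modulo an integer that depends only on $\Gamma$ and $c$.

### 3.3 Words and Laws

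**Definition 3.6 (Laws).** A *word* $v$ is a product of variables and their inverses, and $|v|$ is the number of factors. The subgroup generated by the values of $v$ in $G$ is denoted $v(G)$. The word is a *law* of $G$ if $v(G)=1$. It is a law of a class if it is a law of every member.

The subgroup $v(G)$ is normal. Each of its elements is a product of exactly $|G|$ values of $v$. Indeed, 1 is a value, so the sets of products of $j$ values increase strictly with $j$ until they fill $v(G)$.

### 3.4 Transformer Block

For even $d$ and $\phi\in\mathbb R^{d/2}$, let $R(\phi)$ rotate the $b$-th pair of coordinates by $\phi_b$. Given frequencies $\theta\in\mathbb R^{d/2}$, put $R_j=R(j\theta)$.

**Definition 3.7 (RoPE-based tensor attention head).** A head of order $r+1$ has $r\ge1$ *slots*. Position $j$ supplies a query $Q_j\in\mathbb R^d$ and, for each slot $t$, a key $K_j^t\in\mathbb R^d$ and a value $V_j^t\in[-1,1]$. We require $\|Q_j\|_1\le B$, and each coordinate pair of a key must have Euclidean norm at most 1. For $\mathbf j=(j_1,\dots,j_r)$, the logit and the output are
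$$a(i,\mathbf j)=\sum_{b=1}^dQ_{i,b}\prod_{t=1}^r\big(R_{i-j_t}K^t_{j_t}\big)_b,\qquad o_i=\frac{\sum_{\mathbf j\in\mathcal M_i}\exp(a(i,\mathbf j))\prod_tV^t_{j_t}}{\sum_{\mathbf j\in\mathcal M_i}\exp(a(i,\mathbf j))}.$$
The mask is one of the following:

- *full*, with $\mathcal M_i=[n]^r$;
- *causal*, with $\mathcal M_i=[i]^r$;
- *ordered*, with $\mathcal M_i=\{\mathbf j: j_1<\dots<j_r\le i\}$.

If $\mathcal M_i$ is empty, then $o_i=0$.

For $r=2$ and the full mask, this is one output coordinate of the layer in [LLS+24], after rescaling. Taking $\theta=0$ removes RoPE. Taking $r=1$ gives ordinary attention, for which the causal and ordered masks coincide.

**Definition 3.8 (Multi-layer Transformer).** The initial state $s_i^0$ is a function of $i$ and the token $x_i$. In layer $l\in[L]$, the *context* of position $i$ consists of $i$ and the states $s_j^{l-1}$ with $|j-i|\le w$.

The layer has $H$ heads of order at most $k$, each with its own mask and frequencies. Their queries, keys and values are arbitrary functions of the context, subject to the bounds above. The state $s_i^l$ is an arbitrary function of the context and the $H$ outputs at $i$. The answer is a function of $s_n^L$.

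These arbitrary functions cover positional encodings, residual connections, normalization and multilayer perceptrons. They also cover unrestricted attention within a window of radius $w$.

**Definition 3.9 (Precision and tame families).** In a *run with precision $p$*, each head output may be replaced by any number within $2^{-p}$ of it. A Transformer solves a problem with precision $p$ if every such run answers correctly.

A family of Transformers, one for each length $n$, is *tame* if, for some constant $\varepsilon>0$,
$$d=O(1),\qquad B,\ p,\ w\le n^{o(1)},\qquad H\le n^{1-\varepsilon}.$$

Thus the answer must survive errors of size $2^{-n^{o(1)}}$. This holds, for example, for a fixed real-valued model with bounded activations, Lipschitz feed-forward maps and an inverse-polynomial output margin. A bound on $H$ is necessary, because $n$ heads can copy the whole input to the last position.

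## 4 Power of Tensor Attention Transformer

Section 4.1 shows that ordered heads multiply unitriangular matrices. Section 4.2 recovers products in a solvable group from such matrices. Section 4.3 combines layers.

Call a layer *light* if its heads are ordered and have zero queries, and if $H$, $w$, $p$ and the Boolean circuit size of its local maps are all polylogarithmic in $n$. A Transformer made of light layers is tame.

### 4.1 Matrix Operations

**Lemma 4.1 (Unitriangular products in one layer).** Suppose the state at position $j$ specifies a matrix $M_j\in\mathrm{UT}_N(\mathbb Z)$ with entries of absolute value at most $A$, where $N$ and $\log A$ are polylogarithmic. Then one light layer of order at most $N$ computes $M_1\cdots M_i$ at every position $i$.

*Proof.* Call $I+cE_{t,t+1}$ an *elementary* matrix. Any $Y\in\mathrm{UT}_N(\mathbb Z)$ is the product of the matrices $I+Y_{a,b}E_{a,b}$ with $a<b$, listed by decreasing $b$. For $a<m<b$, the matrix $I+cE_{a,b}$ is the commutator of $I+cE_{a,m}$ and $I+E_{m,b}$. Splitting at midpoints writes it as a product of at most $4N^2$ elementary matrices. After padding with identities, $Y$ is therefore a product of $D=2N^4$ elementary matrices, with entries no larger than the largest entry of $Y$ in absolute value.

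Cut the input into blocks of length $D$. The product of a block has entries bounded by $A'=(NA)^D$. If $j$ is the $s$-th position of its block, let $F_j$ be the $s$-th elementary factor of the product of the preceding block. In the first block let $F_j=I$. A window of radius $2D$ suffices to compute $F_j$.

Write $F_j=I+\sum_tf_j^tE_{t,t+1}$. For $a<b$,
$$(F_1\cdots F_i)_{a,b}=\sum_{j_a<\dots<j_{b-1}\le i}\ \prod_{t=a}^{b-1}f^t_{j_t}.\tag{1}$$
Take an ordered head with $r=b-a$ slots, zero queries and values $f_j^t/A'$. It outputs this integer divided by $(A')^r\binom ir$ when $i\ge r$, and the integer is zero when $i<r$. If $2^p>2(A'n)^N$, rounding recovers the integer in every run. So fewer than $N^2$ heads give $F_1\cdots F_i$.

This matrix is the product of all blocks before the preceding one, followed by some elementary factors of the preceding block. Position $i$ sees the preceding block and its own. It cancels those factors and multiplies by the remaining matrices $M_j$ with $j\le i$. All of this is arithmetic on polylogarithmically many bits. ∎

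Identity (1) also shows that these heads can be evaluated at all positions in time $n\cdot\mathrm{polylog}(n)$, despite their growing order.

### 4.2 Single Tensor Attention Layer

The next lemma deforms a permutation representation to the identity, with one variable for each factor of a series. The variables are then set to 1 one at a time, each step using a different modulus.

**Lemma 4.2 (Low-degree coefficients determine the product).** Let $\Gamma$ have a normal series of length $\lambda\ge1$ whose factors have prime-power size. There are integer $|\Gamma|\times|\Gamma|$ matrices $\Delta_t(g)$, for $t\in[\lambda]$ and $g\in\Gamma$, and a number $K=O((\log n)^{\lambda-1})$ with the following property. For $i\le n$, the product $g_1\cdots g_i$ can be computed in polylogarithmic time from the coefficients of total degree at most $K$ in
$$\prod_{j=1}^i\Big(I+\sum_{t=1}^\lambda z_t\Delta_t(g_j)\Big).\tag{2}$$

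*Proof.* Let the factors be $P_1,\dots,P_\lambda$, where $P_t$ is a $q_t$-group. Embed $\Gamma$ in $\mathcal T(P_1,\dots,P_\lambda)$ by Lemma 3.4. Let $M_t(g)$ be the matrix of the permutation that acts as $g$ on the first $t$ coordinates and fixes the others. Then $M_0(g)=I$, and $M_\lambda$ is a faithful representation. Put $\Delta_t=M_t-M_{t-1}$.

Setting $z_1=\dots=z_t=1$ in (2) gives
$$\prod_{j=1}^i\Big(M_t(g_j)+\sum_{s>t}z_s\Delta_s(g_j)\Big)=\sum_{\alpha=(\alpha_{t+1},\dots,\alpha_\lambda)}C^{(t)}_\alpha z^\alpha.$$
The coefficients of (2) are the $C^{(0)}_\alpha$, and $C^{(\lambda)}=M_\lambda(g_1\cdots g_i)$. Moreover,
$$C^{(t)}_\alpha=\sum_{f\ge0}C^{(t-1)}_{(f,\alpha)}.\tag{3}$$

*Size.* The matrix $C^{(t)}_\alpha$ is a sum of at most $n^{|\alpha|}$ products. Each consists of permutation matrices and $|\alpha|$ differences of two permutation matrices. Hence the entries of $C^{(t)}_\alpha$ have absolute value at most $(2n)^{|\alpha|}$.

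*Divisibility.* The matrices $M_{t-1}(g)$ and $\Delta_t(g)$ act trivially on the coordinates after $t$. Through the regular representation of $P_t$, view them as matrices over $\mathbb Z[P_t]$ indexed by $P_1\times\dots\times P_{t-1}$. The nonzero entries of $\Delta_t(g)$ then have the form $a-1$ with $a\in P_t$. Put $\nu=|\Gamma|$. By Part 4 of Fact 3.2, a product of matrices of these two kinds with $f'$ factors of type $\Delta_t$ is divisible by $q_t^{\lfloor f'/\nu\rfloor}$.

A product contributing to $C^{(t-1)}_{(f,\alpha)}$ has $|\alpha|$ factors of types $\Delta_s$ with $s>t$. They cut it into $|\alpha|+1$ stretches of the kind just considered, which together contain $f$ factors of type $\Delta_t$. So $q_t^b$ divides $C^{(t-1)}_{(f,\alpha)}$ whenever $f\ge\nu(b+|\alpha|+1)$.

*Recovery.* Put $K_\lambda=0$, and for $t=\lambda,\dots,1$ define
$$b_t=\lceil K_t\log(2n)\rceil+2,\qquad K_{t-1}=K_t+\nu(b_t+K_t+1).$$
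Let $|\alpha|\le K_t$. Modulo $q_t^{b_t}$, only terms with $f+|\alpha|\le K_{t-1}$ survive in (3). Since $q_t^{b_t}>2(2n)^{K_t}$, the residue determines the integer matrix $C^{(t)}_\alpha$.

Thus the coefficients $C^{(t-1)}$ up to degree $K_{t-1}$ give the coefficients $C^{(t)}$ up to degree $K_t$. We have $K_{\lambda-1}=O(1)$, and each further step multiplies the bound by $O(\log n)$. Take $K=K_0$. The procedure handles polylogarithmically many integers of polylogarithmic length. ∎

**Lemma 4.3 (Prefix products in one layer).** Suppose the state at position $j$ specifies an element $g_j$ of a fixed finite group $\Gamma$. One light layer computes $g_1\cdots g_i$ at every position $i$, with the following order.

- **Part 1.** Order $c+1$, if $\Gamma$ is nilpotent of class at most $c$.
- **Part 2.** Order $O((\log n)^{\rho e})$, if $\Gamma$ has Fitting length at most $e+1$ and at most $\rho$ primes divide $|\Gamma|$.
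- **Part 3.** Order $O((\log n)^e)$, if in addition $\rho\le2$.

*Proof.* For Part 1, use one ordered head for each string of length at most $c$. Its values are the indicators of the letters of that string. Precision $O(\log n)$ gives the exact subsequence counts, and Lemma 3.5 applies.

Next suppose that $\Gamma$ has a series as in Lemma 4.2. For each $a\in\{0,\dots,K\}^\lambda$, substitute $z_t=a_tz$ in (2). The coefficient of $z^m$ becomes $\sum_{|\alpha|=m}C^{(0)}_\alpha a^\alpha$. By interpolation in $a$, these coefficients for $m\le K$ determine all $C^{(0)}_\alpha$ with $|\alpha|\le K$.

Let $S$ be the nilpotent upper shift matrix of size $K+1$. For fixed $a$, the required coefficients are blocks of the product of the unitriangular matrices
$$I+S\otimes\sum_ta_t\Delta_t(g_j),$$
which have size $|\Gamma|(K+1)$. Applying Lemma 4.1 to all $a$ in parallel gives one light layer of order $O((\log n)^{\lambda-1})$.

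It remains to bound $\lambda$. If $\Gamma$ has distinct minimal normal subgroups $N_1,N_2$, it embeds in $\Gamma/N_1\times\Gamma/N_2$, and we treat the two quotients in parallel. So we may assume that $\Gamma$ has a unique minimal normal subgroup. Its Fitting subgroup then has prime-power size. The series in Part 3 of Fact 3.2 has at most $e$ further factors. Each is nilpotent and splits into at most $\rho$ Sylow subgroups. Hence $\lambda\le1+\rho e$, which proves Part 2.

If the Fitting subgroup of a group is a $q$-group, the quotient has no nontrivial normal $q$-subgroup. When only two primes occur, the factors of the series therefore alternate between them. Hence $\lambda\le e+1$, which proves Part 3. ∎

### 4.3 Multi-layer Tensor Attention

**Theorem 4.4 (Upper bounds).** Let $G$ have Fitting length $h<\infty$, let $\rho$ be the number of primes dividing $|G|$, and let $L$ be fixed. Then $L$ light layers solve the word problem of $G$ with the following order.

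- **Part 1.** Order $c+1$, if $G\in\mathcal N_c^L$.
- **Part 2.** Order $O((\log n)^{\rho e})$, where $e=\lceil h/L\rceil-1$. If $\rho\le2$, order $O((\log n)^e)$ suffices.

*Proof.* Choose a normal series $G=G_0\ge\dots\ge G_L=1$. In Part 1 its factors have class at most $c$. In Part 2 they have Fitting length at most $e+1$, which we arrange by grouping the terms of a series with $h$ nilpotent factors.

We maintain that after layer $l$, position $i$ holds $x_i$ and the image of $x_1\cdots x_i$ in $G/G_l$. Let $\bar y_j$ be the image of $x_1\cdots x_j$ in $G/G_{l-1}$. Fix a section $\sigma:G/G_{l-1}\to G$ with $\sigma(1)=1$. Before layer $l$, position $j$ knows $x_j$ and $\bar y_j$, and hence $\bar y_{j-1}$. So it knows
$$g_j=\sigma(\bar y_{j-1})\,x_j\,\sigma(\bar y_j)^{-1}\in G_{l-1}.$$
Since $x_1\cdots x_i=g_1\cdots g_i\,\sigma(\bar y_i)$, it suffices to apply Lemma 4.3 to $G_{l-1}/G_l$. ∎

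These constructions also work without any mask, as in [LLS+24], if the head dimension may be polylogarithmic.

**Proposition 4.5 (Removing the mask).** At positions $i\ge r$, an ordered head with $r$ slots and zero queries is reproduced within $2^{-p}$ by a full head with $2r$ slots, $\theta=0$, $d=O(r\log n)$ and $B=O(d(p+r\log n))$.

*Proof.* Put $j_{r+1}=i+1$. We have $j_t<j_{t+1}$ exactly when there is a bit index $b_t$ at which $j_t$ has 0, $j_{t+1}$ has 1, and above which they agree. This index is unique. Let the position chosen by slot $r+t$ name $b_t$, and give that slot the value 1.

Count the violated conditions, including those that say $b_t$ is a valid bit index. The count is a sum of $O(r\log n)$ products of indicators, each indicator depending on one slot or on $i$. Use one coordinate pair for each product, so that the logit is $-\beta$ times the count.

Tuples with logit 0 correspond bijectively to ordered tuples. The others have total weight at most $n^{2r}\exp(-\beta)$. So $\beta=O(p+r\log n)$ suffices. ∎

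## 5 Structure of RoPE-based Tensor Attention Transformer

Section 5.1 replaces a head by a running product in a small nilpotent group. Section 5.2 shows that the running products of all layers evolve by triangular permutations. Throughout, $\Lambda=B+p+\log n+2$.

### 5.1 Single RoPE-based Tensor Attention Head

**Lemma 5.1 (A head as a running product).** For every head of order at most $k$, there are a finite group $U$ and elements $u_j\in U$, each a function of the context at $j$, with the following properties.

- **Part 1.** The group $U$ is nilpotent of class at most $k-1$. It is abelian if the mask is full or causal.
- **Part 2.** We have $\log|U|\le(k\Lambda)^{Cd}$ for an absolute constant $C$.
- **Part 3.** The context at $i$ and the product $u_1\cdots u_i$ determine a number within $2^{-p}$ of $o_i$. For the full mask, the product is $u_1\cdots u_n$ instead.

*Proof.* Assume $\mathcal M_i\ne\emptyset$, and put $\eta=2^{-p-2}\exp(-B)$. Every logit lies in $[-B,B]$. So the denominator of $o_i$ is at least $\exp(-B)|\mathcal M_i|$, and $|o_i|\le1$. It therefore suffices to approximate the numerator and the denominator within $\eta|\mathcal M_i|$. We treat the numerator. The denominator is the case in which all values are 1.

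*Expansion.* For some $D=O(\Lambda)$, the Taylor polynomial of degree $D$ approximates $\exp$ on $[-B,B]$ within $\eta/2$. For $|\alpha|\le D$ and $\phi\in\mathbb R^{d/2}$, define
$$f^t_j(\alpha,\phi)=V_j^t\,\big(R(\phi)R_{-j}K_j^t\big)^\alpha\in[-1,1],\qquad F_i(\alpha,\phi)=\sum_{\mathbf j\in\mathcal M_i}\prod_{t=1}^rf^t_{j_t}(\alpha,\phi).$$
By the multinomial theorem, the numerator is within $\eta|\mathcal M_i|/2$ of
$$\sum_{|\alpha|\le D}\frac{Q_i^\alpha}{\alpha!}\,F_i(\alpha,i\theta).\tag{4}$$

*Interpolation.* As a function of $\phi$, $F_i(\alpha,\phi)$ is a trigonometric polynomial of degree at most $rD$ in each angle. Let $\Phi$ be the grid with $2rD+1$ equally spaced values of each angle. Interpolation by Dirichlet kernels writes $F_i(\alpha,i\theta)$ as a linear combination of the $F_i(\alpha,\phi)$ with $\phi\in\Phi$. The coefficients depend only on $i\theta$ and have absolute value at most 1.

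*Rounding.* For $\phi\in\Phi$, round each $f_j^t(\alpha,\phi)$ to $2^{-b}\hat f_j^t$, where $\hat f_j^t$ is an integer with $|\hat f_j^t|\le2^b$. This changes $F_i(\alpha,\phi)$ by at most $r2^{-b}|\mathcal M_i|$. Since $\sum_\alpha|Q_i^\alpha|/\alpha!\le\exp(B)$, it changes (4) by at most $\exp(B)|\Phi|r2^{-b}|\mathcal M_i|$. For some $b=O(\Lambda+d\log(k\Lambda))$, this is at most $\eta|\mathcal M_i|/2$.

*The group.* For each pair $(\alpha,\phi)$, we need the integer $\sum_{\mathbf j\in\mathcal M_i}\prod_t\hat f^t_{j_t}$. It is determined by its residue modulo $Z=2(2^bn)^r+1$.

- For the full or causal mask, it is a product of $r$ sums over single positions. We store these sums in $(\mathbb Z/Z)^r$.
- For the ordered mask, identity (1) shows that it is the top right entry of $\prod_{j\le i}(I+\sum_t\hat f_j^tE_{t,t+1})$. We store this product in $\mathrm{UT}_{r+1}(\mathbb Z/Z)$.

Let $U$ be the direct product of these groups over all $(\alpha,\phi)$, for both the numerator and the denominator. Parts 1 and 3 follow. For Part 2,
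$$\log|U|\le2(D+1)^d(2rD+1)^{d/2}r^2\log Z\le(k\Lambda)^{Cd}.\qquad∎$$

### 5.2 Multi-layer RoPE-based Tensor Attention

The *canonical run* uses the approximation of Lemma 5.1 at every head. It is a run with precision $p$. Let $U_l$ be the direct product of the groups of the heads in layer $l$. Let $u_j^l\in U_l$ be the element contributed by position $j$, and put
$$y_i^l=u_1^l\cdots u_i^l,\qquad y_i=(y_i^1,\dots,y_i^L)\in\mathcal Y=U_1\times\dots\times U_L.$$
Then $y_0=1$ and $\log|\mathcal Y|\le LH(k\Lambda)^{Cd}$.

**Definition 5.2 (Class of a Transformer, spaced positions).** For a Transformer $\mathsf{TF}$, the class $\mathcal C(\mathsf{TF})$ is

- $\mathcal N_1^1$ if all its heads are full;
- otherwise $\mathcal N_1^L$, if all its heads are full or causal;
- otherwise $\mathcal N_{k-1}^L$.

Positions $i_1<\dots<i_m$ are *spaced* if consecutive terms of $0,i_1,\dots,i_m,n$ differ by more than $2Lw+1$.

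**Lemma 5.3 (A Transformer as a product of permutations).** Fix all tokens except those at $m\ge1$ spaced positions, and call the free tokens $\xi_1,\dots,\xi_m$. There are a permutation group $W\in\mathcal C(\mathsf{TF})$ on $\mathcal Y$ and elements $\pi_t^\tau(\xi)\in W$, for $\tau\in\mathcal Y$, $t\in[m]$ and tokens $\xi$, such that the following hold.

- **Part 1.** The canonical run has $y_n=\tau$ if and only if $\pi_1^\tau(\xi_1)\cdots\pi_m^\tau(\xi_m)$ maps $1$ to $\tau$.
- **Part 2.** The answer of the canonical run is a function of $y_n$.

*Proof.* Define the *$\tau$-computation* like the canonical run, except that full heads read $\tau$ in place of $y_n$. For this purpose, extend the decoding maps of Lemma 5.1 arbitrarily to all group elements. If the $\tau$-computation ends with $y_n=\tau$, then by induction on the layer it equals the canonical run. Conversely, a canonical run with $y_n=\tau$ is the $\tau$-computation. Now fix $\tau$ and consider this computation.

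Let $I\subseteq\{0,\dots,n\}$ be an interval and let $c\in I$. We claim that, given the tokens within distance $lw$ of $I$:

- (a) $y_c^1,\dots,y_c^{l-1}$ determine $u_j^l$ at all positions $j\in I$;
- (b) $y_c^1,\dots,y_c^l$ determine $s_j^l$ at all positions $j\in I$.

For $l=0$, statement (b) is immediate. For $l\ge1$, apply (b) for $l-1$ to the $w$-neighborhood of $I$. This gives the contexts of layer $l$ on $I$, which proves (a). Multiplying $y_c^l$ by the elements $u_j^l$, or by their inverses, gives $y_j^l$ throughout $I$. These values, the contexts and $\tau$ determine the head outputs, which proves (b).

Put $c_0=0$, $c_m=n$, and $c_t=i_t+Lw+1$ for $0<t<m$. The only free token within distance $Lw$ of $[c_{t-1},c_t]$ is $\xi_t$. By (a),
$$y^l_{c_t}=y^l_{c_{t-1}}\cdot a_l\big(\xi_t;\ y^1_{c_{t-1}},\dots,y^{l-1}_{c_{t-1}}\big)$$
for functions $a_l$ that depend on $t$ and $\tau$. Extend them arbitrarily to arguments that never occur. This defines $\pi_t^\tau(\xi_t)\in\mathcal T(U_1,\dots,U_L)$ and proves Part 1.

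By Lemma 5.1, the group $W=\mathcal T(U_1,\dots,U_L)$ lies in $\mathcal N_{k-1}^L$. It lies in $\mathcal N_1^L$ if all heads are full or causal. If all heads are full, no state of the $\tau$-computation depends on the running products. Each $a_l$ is then a function of $\xi_t$ alone, and we take $W$ to be the abelian group $\mathcal Y$ acting on itself.

Part 2 follows from (b) with $I=\{n\}$, since no free token lies within distance $Lw$ of $n$. ∎

## 6 Hardness

Section 6.1 turns a short law into a lower bound. Section 6.2 constructs the laws. Section 6.3 proves the main results, and Section 6.4 treats the two problems of [LLS+24].

### 6.1 Lower Bounds from Laws

**Lemma 6.1 (Mixing).** Let $W$ be a permutation group on a finite set $\mathcal Y$, let $v$ be a law of $W$, and let $G$ be a finite group with $v(G)\neq1$. Fix $y_0\in\mathcal Y$ and arbitrary maps $\pi_1,\dots,\pi_m:G\to W$. For independent uniform $\xi_1,\dots,\xi_m\in G$, let $\mu$ be the distribution of
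$$\big(y_0\,\pi_1(\xi_1)\cdots\pi_m(\xi_m),\ \ \xi_1\cdots\xi_m\big).$$
Then for all $y\in\mathcal Y$, $g\in G$ and $a\in v(G)$,
$$|\mu(y,g)-\mu(y,ga)|\le2\exp\Big(-\frac{m}{2|G|^4|v|^2}\Big).$$

*Proof.* The group $W\times G$ acts orthogonally on $\mathbb R^{\mathcal Y\times G}$. Its subgroup $N=1\times v(G)$ is normal. So both the space of $N$-invariant vectors and its orthogonal complement $\mathcal E$ are invariant under $W\times G$. Let $T_t$ be the average of the operators $z_\xi=(\pi_t(\xi),\xi)$ over $\xi\in G$. Then $\mu$ is the image of the point mass at $(y_0,1)$ under $T_1\cdots T_m$.

Fix $t$ and a unit vector $f\in\mathcal E$. Put $\delta=\max_\xi\|fz_\xi-fz_1\|$. Then
$$1-\|fT_t\|^2=\tfrac12\,\mathbb E_{\xi,\xi'}\|fz_\xi-fz_{\xi'}\|^2\ge\frac{\delta^2}{|G|^2}.$$

The element $z_\xi z_1^{-1}$ has second coordinate $\xi$. Both it and its inverse move $f$ by at most $\delta$. Substitute such elements into $v$. The first coordinate of the result is 1, because $v$ is a law of $W$. The second coordinate can be any value of $v$ in $G$. By the triangle inequality, the result moves $f$ by at most $|v|\delta$.

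Every element of $v(G)$ is a product of $|G|$ values of $v$. So every element of $N$ moves $f$ by at most $|G||v|\delta$. But the average of the $N$-translates of $f$ is zero, so $|G||v|\delta\ge1$. Hence
$$\|fT_t\|^2\le1-|G|^{-4}|v|^{-2}.$$

The component of $\mu$ in $\mathcal E$ therefore has norm at most $\exp(-m/(2|G|^4|v|^2))$. The other component takes equal values at $(y,g)$ and $(y,ga)$. ∎

**Theorem 6.2 (Law bound).** Suppose that, after its other tokens are fixed, $\mathsf{TF}$ decides with precision $p$ whether the elements of $G$ at $m\ge1$ spaced positions have product 1. If $v$ is a law of $\mathcal C(\mathsf{TF})$ but not of $G$, then
$$m\le C_G\,|v|^2\,LH\,(k\Lambda)^{Cd},$$
where $C_G$ depends only on $G$.

*Proof.* For $\tau\in\mathcal Y$, let $\mu_\tau$ be the distribution in Lemma 6.1 for $y_0=1$ and the maps $\pi_t^\tau$ of Lemma 5.3. Then $\mu_\tau(\tau,g)$ is the probability that the canonical run has $y_n=\tau$ and the product is $g$.

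The product is 1 with probability $1/|G|$. So some $\tau$ satisfies $\mu_\tau(\tau,1)\ge1/(|G||\mathcal Y|)$. By Part 2 of Lemma 5.3, every input with $y_n=\tau$ is accepted. Hence $\mu_\tau(\tau,a)=0$ for $a\ne1$. Choosing $a\in v(G)\setminus\{1\}$ in Lemma 6.1 gives
$$m\le2|G|^4|v|^2\ln(2|G||\mathcal Y|).$$
The bound on $\log|\mathcal Y|$ completes the proof. ∎

For the word problem, we can choose $\lfloor n/(2Lw+2)\rfloor-1$ spaced positions and set all other tokens to 1. So every tame family that solves it satisfies
$$L^2\,|v|^2\,k^{O(1)}\ge n^{\varepsilon-o(1)}\tag{5}$$
for every word $v$ as in Theorem 6.2. If there is no room for a spaced position, then $L\ge n^{1-o(1)}$ and (5) holds anyway.

### 6.2 Short Laws

**Lemma 6.3 (Separating laws).** Let $G$ have Fitting length $h$, and let $k\ge2$. In each case below, some word $v$ of the stated length is a law of $\mathcal N_{k-1}^L$ but not of $G$.

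- **Part 1.** If $G\notin\mathcal N_{k-1}^L$, then $|v|\le(2^{k+1}|G|)^L$.
- **Part 2.** If $e\ge1$ is an integer with $eL<h$, then $|v|\le(2^{s+1}|G|)^{eL}$, where $s=\lceil k^{1/e}\rceil$.
- **Part 3.** If $G$ is not solvable, then $|v|\le(2k)^{2L}$.

*Proof.* The iterated commutator $[\,\cdots[[X_1,X_2],X_3],\dots,X_s]$ has length less than $2^{s+1}$. Its values in any group generate $\gamma_s$ of that group.

Let $v_{s,0}$ be a single variable. Obtain $v_{s,j+1}$ from this commutator by replacing each $X_i$ with a product of $|G|$ copies of $v_{s,j}$, all on disjoint variables. Then $|v_{s,j}|\le(2^{s+1}|G|)^j$.

Write $\gamma_s^j$ for $j$ applications of $\gamma_s$. By induction, $v_{s,j}(W)\le\gamma_s^j(W)$ for every group $W$. Equality holds for $W=G$, because a product of $|G|$ values of $v_{s,j}$ ranges over all of $v_{s,j}(G)$.

For Part 1, take $v_{k,L}$ and apply Part 1 of Fact 3.2.

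For Part 2, take $v_{s,eL}$. Since $s^e\ge k$, we have $\gamma_s^e(W)\le\gamma_k(W)$ for every $W$. So this word is a law of $\mathcal N_{k-1}^L$. If it were a law of $G$, then $\gamma_s^{eL}(G)=1$, and so $h\le eL$.

For Part 3, let $\delta_0$ be a variable, and let $\delta_{j+1}$ be the commutator of two copies of $\delta_j$ on disjoint variables. Then $|\delta_j|=4^j$. The values of $\delta_j$ generate the $j$-th derived subgroup, which lies in $\gamma_{2^j}$. So $\delta_{L\lceil\log k\rceil}$ is a law of $\mathcal N_{k-1}^L$, and it is not a law of any non-solvable group. ∎

### 6.3 Hardness Result

**Theorem 6.4 (Main result, order versus depth).** Let $G$ be a nontrivial finite group of Fitting length $h$. Consider tame families of $L$-layer RoPE-based tensor attention Transformers of order $k=k(n)$ that solve the word problem of $G$. In Parts 1 and 2, $L$ is fixed.

- **Part 1.** Suppose $h\le L$, and let $c\ge1$ be least with $G\in\mathcal N_c^L$. Order $c+1$ suffices, and every family has $k\ge c+1$ for all large $n$.
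- **Part 2.** Suppose $L<h<\infty$, and let $e=\lceil h/L\rceil-1$. Every family has $k=\Omega((\log n)^e)$. Order $O((\log n)^e)$ suffices if at most two primes divide $|G|$. Order $O((\log n)^{\rho e})$ suffices if $\rho$ primes do.
- **Part 3.** Suppose $G$ is not solvable. Every family has $L\log k=\Omega(\log n)$, even if $L$ grows with $n$.

*Proof.* The upper bounds are Theorem 4.4. For the lower bounds, note that $\mathcal C(\mathsf{TF})\subseteq\mathcal N_{k-1}^L$. So (5) applies to the words of Lemma 6.3.

In Part 1, suppose that $2\le k\le c$. Then $G\notin\mathcal N_{k-1}^L$, and Part 1 of Lemma 6.3 gives a word of bounded length. This contradicts (5) for large $n$.

In Part 2, we have $e\ge1$ and $eL<h$. We need only consider lengths with $k\le(\log n)^e$. There (5) gives $\log|v|=\Omega(\log n)$, while Part 2 of Lemma 6.3 gives $\log|v|=O(k^{1/e})$.

In Part 3, inequality (5) and Part 3 of Lemma 6.3 give $L^2(2k)^{4L}k^{O(1)}\ge n^{\varepsilon-o(1)}$. Taking logarithms proves the claim. ∎

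**Theorem 6.5 (The usual masks).** Fix $L$, and consider tame families of $L$-layer Transformers of order $n^{o(1)}$.

- **Part 1.** With full and causal heads, the word problem of $G$ can be solved if and only if $G$ has derived length at most $L$.
- **Part 2.** With full heads only, it can be solved if and only if $G$ is abelian.

In both cases, whenever it can be solved, order 2 without RoPE suffices.

*Proof.* If $G$ fails the stated condition, apply (5) with $v=\delta_L$ in Part 1 and $v=\delta_1$ in Part 2. The left side is $n^{o(1)}$, which is a contradiction.

Conversely, Theorem 4.4 with $c=1$ uses heads with one slot, and these are causal. For abelian $G$, full heads with zero queries count the letters, and the counts determine the product. ∎

The matching bounds also have a consequence that concerns groups alone.

**Corollary 6.6 (Length of laws).** Let $G$ have Fitting length $h\ge2$, and suppose at most two primes divide $|G|$. The shortest law of $\mathcal N_{k-1}^1$ that is not a law of $G$ has length $2^{\Theta(k^{1/(h-1)})}$.

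*Proof.* The upper bound is Part 2 of Lemma 6.3. For the lower bound, take $\log n$ to be a sufficiently small constant multiple of $k^{1/(h-1)}$. Theorem 4.4 gives one light layer of order at most $k$ that solves the word problem at length $n$. Theorem 6.2 then gives $|v|^2\ge n/\mathrm{polylog}(n)$. ∎

### 6.4 Fixed Membership and $(A_{F,r})^*$ Closure

A *fixed membership problem* [FK19] fixes a morphism to a finite semigroup that recognizes an $\omega$-regular language. Given strings $u$ and $u'$, it asks whether $u(u')^\omega$ is in that language.

A *closure problem* [AAM03] fixes a finite monoid $A$, a set $F\subseteq A$ and an integer $r$. It asks for membership in $(A_{F,r})^*$, where $A_{F,r}$ consists of the strings over $A$ of length at most $r$ with product in $F$.

**Corollary 6.7 (Unconditional hardness).** There are a fixed membership problem and a closure problem such that every tame family solving either one has $L\log k=\Omega(\log n)$ for infinitely many $n$.

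*Proof.* Let $G=A_5$. The language $\{x\#^\omega: x\in G^+\text{ has product }1\}$ is $\omega$-regular, so some morphism recognizes it. On the inputs $u=x$ and $u'=\#$, its membership problem is the word problem of $G$.

For closure, we use a standard unary encoding of states. Fix a bijection $\iota:G\to[60]$ and a new letter $a$, and put
$$X=\{a^{\iota(g)}\,x\,a^{60-\iota(gx)}: g,x\in G\}.$$
Consider the string
$$a^{\iota(1)}\,x_1\,a^{60}\,x_2\cdots a^{60}\,x_m\,a^{60-\iota(1)}.$$
In any factorization over $X$, the $t$-th factor must use $g=x_1\cdots x_{t-1}$. So the string is in $X^*$ exactly when $x_1\cdots x_m=1$.

Let $r=120$. Let $A$ be the monoid of strings of length at most $r$ over $G\cup\{a\}$, together with a zero that replaces longer products. Put $F=X$. On strings of generators, $(A_{F,r})^*$ agrees with $X^*$.

In both problems, $\Omega(n)$ positions carry arbitrary elements of $G$. Keep a spaced subset of them and set the rest to 1. Theorem 6.2 again gives (5), and we conclude as in Part 3 of Theorem 6.4. ∎

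## 7 Conclusion

For tame Transformers with ordered heads, order and depth correspond to different features of a group. At constant order, one layer handles one nilpotent factor, whose class must be less than the order. Handling several such factors in one layer takes a power of $\log n$. At constant depth, no subpolynomial order reaches a non-solvable group. RoPE changes none of these thresholds: the lower bounds hold for all frequencies, and the constructions use none.

Two questions remain open. First, when three or more primes divide $|G|$, our bounds on the exponent of $\log n$ can differ. For one layer and $\mathbb Z_7\rtimes\mathbb Z_6$ with the faithful action, Theorem 6.4 and the proof of Lemma 4.3 place the order between $\Omega(\log n)$ and $O(\log^2n)$. Second, Proposition 4.5 shows that heads of polylogarithmic dimension can imitate the ordered mask. We do not know whether they can beat the trade-off of Theorem 6.4 when the number of heads is also polylogarithmic.

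## References

- [AAM03] E. Allender, V. Arvind, M. Mahajan. Arithmetic complexity, Kleene closure, and formal power series. *Theory Comput. Syst.*, 2003.
- [AS24] J. Alman, Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. *ICLR*, 2024.
- [Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.
- [BT94] R. Beigel, J. Tarui. On ACC. *Comput. Complexity*, 1994.
- [Chi24] D. Chiang. Transformers in uniform TC⁰. arXiv:2409.13629.
- [CP19] S. Chen, P. Papakonstantinou. Depth reduction for composites. *SIAM J. Comput.*, 2019.
- [CPA26] S. Chakrabarti, T. Pitassi, J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422.
- [CPW24] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv, 2024.
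- [DS93] P. Diaconis, L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 1993.
- [FK19] L. Fleischer, M. Kufleitner. The complexity of weakly recognizing morphisms. *RAIRO Theor. Inform. Appl.*, 2019.
- [HNI+26] G. Heo, T. Ngotiaoco, K. Irie, S. Gershman, B. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573.
- [IKKW22] P. Idziak, P. Kawałek, J. Krzaczkowski, A. Weiß. Equation satisfiability in solvable groups. *Theory Comput. Syst.*, 2022.
- [JSLC26] S. Jerad, A. Svete, J. Li, R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909.
- [KK51] M. Krasner, L. Kaloujnine. Produit complet des groupes de permutations et problème d'extension de groupes III. *Acta Sci. Math. (Szeged)*, 1951.
- [LAG+23] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
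- [LLS+24] X. Li, Y. Liang, Z. Shi, Z. Song, M. Wan. Theoretical constraints on the expressive power of RoPE-based tensor attention Transformers. arXiv, 2024.
- [MS23] W. Merrill, A. Sabharwal. The parallelism tradeoff: limitations of log-precision Transformers. *TACL*, 2023.
- [Pas77] D. Passman. *The Algebraic Structure of Group Rings*. Wiley, 1977.
- [Rob96] D. Robinson. *A Course in the Theory of Groups*. Springer, 1996.
- [Rot27] Rotary Transformers recognize no new regular languages. arXiv:2612.47198.
- [RTT98] J.-F. Raymond, P. Tesson, D. Thérien. An algebraic approach to communication complexity. *ICALP*, 1998.
- [SAL+24] J. Su et al. RoFormer: enhanced Transformer with rotary position embedding. *Neurocomputing*, 2024.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.
- [SKRC26] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.
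- [TBO21] C. Tóth, P. Bonnier, H. Oberhauser. Seq2Tens: an efficient representation of sequences by low-rank tensor projections. *ICLR*, 2021.
- [Thé83] D. Thérien. Subword counting and nilpotent groups. In *Combinatorics on Words: Progress and Perspectives*, 1983.
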